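# False Steady States of Drift-Plus-Penalty Scheduling in a Multiple Access Channel with an Energy Harvesting Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor and a grid-connected data queue share a slotted channel under the drift-plus-penalty age scheduler of Chen, Pappas, Björnson and Larsson, with penalty weight $V$. We ask how long this scheduler takes to reach its steady state. We assume Bernoulli arrivals, an infinite battery, and parameters outside a null set. Under weak multi-packet reception (MPR), the average age and scaled backlog of an initially empty system converge on every horizon much longer than $V$. Under strong MPR, in an explicit parameter region, they first converge to a *false steady state*, in which the sensor saves no energy, and leave it only after $e^{\Theta(V)}$ slots. We give both states in closed form and, when a channel parameter $\kappa$ exceeds $3/2$, the exact exponent. Near the boundary between weak and strong MPR, there can be arbitrarily many metastable backlog levels, and the false average age can approach twice the true one. The effect is present for the strong MPR channel, harvesting rate and weight $V=200$ simulated by Chen et al. At data rate $0.5$ the battery level tends to infinity almost surely, yet with probability at least $0.995$ it never reaches two units in the first $10^6$ slots.

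## I. Introduction

The Age of Information (AoI) is the time since the newest update held by a receiver was generated. An energy harvesting (EH) sensor that wants a small AoI must pace its use of energy, and it often has to share the channel with ordinary data traffic. Chen, Pappas, Björnson and Larsson [1] studied a two-node multiple access channel with both features and proposed a Drift-Plus-Penalty (DPP) scheduler for it. The scheduler weighs the data backlog against $V$ times the AoI. Of the battery, it uses only whether it is empty.

In [1] the data queue is proved stable, and the AoI is evaluated from runs of $10^6$ slots at $V=200$. These runs show an abrupt fall of the AoI as the competing data traffic increases.

We ask whether such a run sees the steady state at all. For an open set of parameters, no run of length polynomial in $V$ does. The averages level off quickly, but at an operating point that the system eventually abandons for good.

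### A. Related Works

The known convergence times of DPP [2] are polynomial. Huang and Neely [3] showed that the backlog drifts toward a single point when the network state is exogenous and the dual function is locally polyhedral with a unique maximizer. Polynomial bounds for the time averages are given in [4], [5]. The analysis closest to ours is that of Neely [6] for one link. There, the backlog axis splits into intervals with increasing service rates, and DPP time-shares between two adjacent intervals. We borrow this picture in Section III.

For EH networks, the algorithms of [7], [8] put the battery level into the scheduling weights. They again have a single attractor [7] or a polynomial convergence time [8]. None of these results covers the scheduler of [1], whose age and battery are controlled states and whose weights ignore the amount of stored energy. That delaying updates can lower the AoI of an EH source is known from [9].

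The distinction between weak and strong multi-packet reception (MPR) comes from the stability theory of random access [10]. Bistability is classical in ALOHA with many users [11], and also occurs in its age-threshold version [12]. Slow transitions in queue-based random access are studied in [13]. Those effects arise from distributed contention, whereas our system has two nodes and a central max-weight rule. We know of no earlier metastability result for DPP age scheduling.

Our tools are standard: exponential drift bounds [14], Poisson's equation and Foster's criterion [15], and the barrier-crossing view of metastability [16].

### B. Contributions

We keep the model and the AoI scheduler of [1]. The asymptotic results concern $V\to\infty$ and exclude a null set of parameters specified in Section III.

1. We compute two operating points in closed form. At the *starved* point every energy unit is spent at once. At the *powered* point the battery never empties. Under weak MPR exactly one of them can be sustained, and it is reached on the time scale $V$ (Theorem 1).
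2. Under strong MPR both may be sustainable. An initially empty system then stays at the starved point for an exponential time before moving to the powered point. For $\kappa>3/2$ we find the exact exponent (Theorem 2).
3. For $\kappa$ close to $1$ and suitable rates, the number of metastable backlog levels is arbitrarily large, and the ratio of the two ages approaches two (Theorem 3).
4. For the strong MPR example of [1] with harvesting rate $0.6$, the limiting steady-state AoI falls at data rate $0.444$, but on polynomial horizons the fall occurs at $0.540$ (Theorem 4 and Section V). At data rate $0.5$ we also prove the effect for $V=200$ itself (Proposition 1).

## II. System Model

Node $S_1$ is connected to the grid and has a data queue $Q(t)$. Node $S_2$ is a sensor with an infinite battery, and it spends one energy unit per transmission. The data arrivals $\zeta(t)$ and energy arrivals $\xi(t)$ are independent Bernoulli processes with means $\lambda,\delta\in(0,1)$. Here $\xi(t)$ is the unit that first becomes usable in slot $t$.

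We write the battery level as $B(t)=R(t)+\xi(t)$, where the *reserve* $R(t)$ is the energy left over from earlier slots. Let $u(t)$ indicate a transmission by $S_2$, and let $s(t)$ indicate successful service offered to $S_1$. Then

$$Q(t+1)=\max\{Q(t)-s(t),0\}+\zeta(t),\qquad R(t+1)=R(t)+\xi(t)-u(t). \tag{1}$$

### A. PHY Model and Success Probabilities

Node $S_1$ succeeds with probability $a$ when it transmits alone and $b$ when both nodes transmit. The corresponding probabilities for $S_2$ are $p$ and $r$. In the notation of [1], $(a,b,p,r)=(p_{1/1},p_{1/1,2},p_{2/2},p_{2/1,2})$.

We assume $0<b<a<1$, $0<r<p<1$ and $\lambda<a$. The channel is i.i.d. over slots and independent of the arrivals. The two outcomes of a simultaneous transmission may have any joint law. MPR is *strong* if $b/a+r/p>1$ and *weak* otherwise.

### B. Age of Information and the DPP Policy

The AoI satisfies $A(t+1)=1$ if an update is delivered in slot $t$, and $A(t+1)=A(t)+1$ otherwise. Algorithm 1 of [1] maximizes

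$$Q(t)\,\mathbb P[S_1\text{ succeeds}]+VA(t)\,\mathbb P[S_2\text{ succeeds}]$$

in each slot. Define

$$\alpha=\min\Big\{\frac{p-r}{b},\frac pa\Big\},\qquad \beta=\max\Big\{\frac r{a-b},\frac pa\Big\},\qquad \kappa=\frac\beta\alpha,\qquad M=\lceil\kappa\rceil-1. \tag{2}$$

Weak MPR gives $\alpha=\beta=p/a$. Strong MPR gives $\alpha<p/a<\beta$.

If $B(t)=0$, then $S_1$ is scheduled alone. If $B(t)>0$, comparing the weights shows that the slot is

$$\begin{cases}\textit{exclusive }(S_2\text{ alone}) & \text{if } Q(t)\le\alpha VA(t),\\ \textit{shared }(\text{both nodes}) & \text{if } \alpha VA(t)<Q(t)\le\beta VA(t),\\ \textit{deferred }(S_1\text{ alone}) & \text{if } Q(t)>\beta VA(t).\end{cases} \tag{3}$$

Ties are resolved as in (3). In particular, the reserve can grow only when $Q(t)>\beta V$.

### C. Problem Formulation

The triple $(Q,A,R)$ is a Markov chain. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past up to the state at time $t$, before $\xi(t)$ is revealed. Unless stated otherwise, $R(0)=0$, $Q(0)\le1$ and $A(0)\le2$. This covers an empty system after its first slot.

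We say that the system *settles at* $(x,A^*)$ on the horizons $T=T(V)$ if

$$\frac1T\sum_{t<T}\mathbb E\Big|\frac{Q(t)}V-x\Big|+\mathbb E\Big|\frac1T\sum_{t<T}A(t)-A^*\Big|\longrightarrow0\qquad(V\to\infty). \tag{4}$$

The problem is to find where the system settles, and on which horizons. We write $T\gg V$ for $T/V\to\infty$.

## III. The Starved and Powered Operating Points

### A. Reference Systems

The positive multiples of $\alpha$ and $\beta$ cut $[0,\infty)$ into *cells*, each closed on the right. While $Q/V$ stays in one cell, rule (3) follows a fixed *pattern* $w=(k,m)$. Ages $1,\dots,k$ are deferred, ages $k+1,\dots,m$ are shared, and larger ages are exclusive. The cells in $[0,\beta]$ have the patterns $(0,0),\dots,(0,M)$.

We use two reference systems, indexed by the probability $h$ that energy is available.

- In the **starved** system, $h=\delta$. Energy is available exactly when $\xi(t)=1$, and the pattern $(0,M)$ is continued beyond $\beta$. The real system behaves in this way when $R(t)=0$ and $Q(t)\le\beta V$.
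- In the **powered** system, $h=1$. The real system behaves in this way when $R(t)>0$.

Under a fixed pattern, the deliveries form a renewal process. The mean numbers of slots per cycle at shared ages, at exclusive ages, and in total are

$$J=\frac{1-(1-hr)^{m-k}}{hr},\qquad G=\frac{(1-hr)^{m-k}}{hp},\qquad L=k+J+G. \tag{5}$$

Hence the service rate of $S_1$, the energy consumption rate and the average AoI are

$$\begin{gathered}\mu_h(w)=a-h\,\frac{(a-b)J+aG}{L},\qquad e_h(w)=h\,\frac{J+G}L,\\ \Delta_h(w)=\frac1L\Big[\frac{k(k+1)}2+\sum_{i=1}^{m-k}(k+i)(1-hr)^{i-1}+G\Big(m+\frac1{hp}\Big)\Big].\end{gathered} \tag{6}$$

Let $K$ be the least positive integer with $\mu':=aKp/(1+Kp)>\lambda$. Let $\mathcal W_\delta$ be the list $(0,0),\dots,(0,M)$. Let $\mathcal W_1$ list the patterns of all cells, from left to right, up to and including the first cell beyond $K\beta$.

**Genericity assumption.** Throughout, $\lambda\ne\mu_h(w)$ for $h\in\{\delta,1\}$ and $w\in\mathcal W_h$. Under strong MPR, none of $\kappa,2\kappa,\dots,K\kappa$ is an integer.

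This excludes a null set of parameters. It ensures that consecutive patterns in either list differ at exactly one age.

**Lemma 1.** *For $h\in\{\delta,1\}$, the rate $\mu_h$ increases strictly along $\mathcal W_h$. Along $\mathcal W_1$ it starts at $0$ and ends above $\lambda$.*

*Proof:* See Appendix A. ∎

### B. Operating Points

Put $\lambda_+=\mu_\delta(0,M)$, and note that $\mu_\delta(0,0)=a(1-\delta)$. Suppose that $h=1$, or that $h=\delta$ and $a(1-\delta)<\lambda<\lambda_+$. By Lemma 1, there are unique consecutive patterns $w^-,w^+\in\mathcal W_h$ and a unique $\vartheta\in(0,1)$ with

$$\lambda=(1-\vartheta)\mu_h(w^-)+\vartheta\mu_h(w^+).$$

Let $x_h$ be the common endpoint of their cells, and set

$$A_h=(1-\vartheta)\Delta_h(w^-)+\vartheta\Delta_h(w^+).$$

For $h=1$, also set $e^*=(1-\vartheta)e_1(w^-)+\vartheta e_1(w^+)$. For $\lambda<a(1-\delta)$, set $x_\delta=0$ and $A_\delta=1/(\delta p)$.

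We call $(x_\delta,A_\delta)$ the *starved point* and $(x_1,A_1)$ the *powered point*. The conditions for sustaining them are

$$\textbf{(S)}\quad\lambda<\lambda_+,\qquad\qquad\textbf{(P)}\quad e^*<\delta .$$

Condition (S) says that a starved sensor leaves enough service to hold the backlog below $\beta V$. Condition (P) says that a powered sensor spends less than it harvests.

## IV. Convergence Time of the DPP Policy

### A. Weak MPR

Here $\lambda_+=a(1-\delta)$ and $e^*=1-\lambda/a$, so exactly one of (S) and (P) holds.

**Theorem 1.** *Assume weak MPR. On all horizons $T\gg V$, the system settles at $(0,1/(\delta p))$ if $\lambda<a(1-\delta)$, and at $(x_1,A_1)$ if $\lambda>a(1-\delta)$.*

*Proof:* See Appendix C. ∎

### B. Strong MPR

Suppose that both (S) and (P) hold. Since $\mu_1\ge a(1-e_1)$, condition (P) gives $\lambda>a(1-\delta)$. Thus $x_\delta=j\alpha$ for some $1\le j\le M$. Patterns with $k=0$ have $e_1=1$, so (P) also gives $x_1\ge\beta$. The two points are therefore distinct:

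$$x_\delta<\beta\le x_1 .$$

For $j\le m\le M$, let $D_m$ be the sum of $\zeta(t)-s(t)$ over one renewal cycle of the starved pattern $(0,m)$. Appendix D shows that $\mathbb E\,e^{\theta D_m}=1$ has a unique positive root $\theta_m$. Define

$$I=\sum_{m=j}^M\theta_m\big(\min\{(m+1)\alpha,\beta\}-m\alpha\big)>0. \tag{7}$$

**Theorem 2.** *Assume strong MPR, (S) and (P). There is a finite constant $I'$ such that the following hold for every $\varepsilon\in(0,I)$.*

*(a) With probability tending to one, $R(t)=0$ for all $t\le e^{(I-\varepsilon)V}$. On all horizons $V\ll T\le e^{(I-\varepsilon)V}$, the system settles at the starved point.*

*(b) With probability tending to one, $R(t)>0$ for all $t\ge e^{(I'+\varepsilon)V}$. On all horizons $T\ge e^{(I'+\varepsilon)V}$, the system settles at the powered point.*

*(c) If $\kappa>3/2$, then (b) holds with $I'=I$.*

*Proof:* See Appendix D. ∎

Part (b) allows arbitrarily long horizons. Hence the infinite-horizon average AoI of [1] tends to $A_1$ as $V\to\infty$, although every run of polynomial length $T\gg V$ reports $A_\delta$.

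**Remark 1.** Each point sustains itself. An empty battery hands slots to $S_1$, which keeps the backlog below $\beta V$. There the scheduler never defers, so no energy is saved. A charged sensor pushes the backlog up to $\beta V$ or beyond. There the scheduler defers at small ages, and this keeps the battery charged.

The next theorem shows that (S) and (P) are compatible on every channel with $1<\kappa<2$, and that further traps appear as $\kappa\downarrow1$.

**Theorem 3.** *Let $n\ge1$ be an integer, $1<\kappa<1+1/n$ and $\varepsilon>0$. There is a nonempty open set of pairs $(\lambda,\delta)$ for which (S) and (P) hold, $x_1=n\beta$, and the following are true.*

*(a) The two ages satisfy*

$$\Big|\frac{A_\delta}{A_1}-\frac{2(1+np)^2}{2(1+np)+n(n+1)p^2}\Big|<\varepsilon .$$

*(b) For each $j\in\{1,\dots,n\}$ and $\eta>0$ there is $c>0$ with the following property. Started from $Q(0)=\lfloor j\alpha V\rfloor$ and $R(0)=0$, the system keeps $|Q(t)/V-j\alpha|\le\eta$ for $e^{cV}$ slots, with probability tending to one.*

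*Proof:* See Appendix E. ∎

For fixed $p$, the explicit fraction in (a) tends to $2$ as $n\to\infty$.

We next show that convergence is fast in two neighboring ranges of $\lambda$. For $1<\kappa<2$ and $\delta>1/(1+p)$, we define $\lambda_-$ and evaluate $\lambda_+$ as

$$\lambda_-=a(1-\delta)+\frac{b(\delta(1+p)-1)}{1+p-r},\qquad \lambda_+=a(1-\delta)+\frac{bp\delta^2}{1+\delta(p-r)}.$$

By (6), $\lambda_-$ is the rate between $\mu_1(0,1)$ and $\mu_1(1,1)$ at which $e^*$ falls to $\delta$. Moreover,

$$\lambda_+-\lambda_-=\frac{b(1-\delta)(1-\delta r)}{(1+p-r)(1+\delta(p-r))}>0 .$$

**Theorem 4.** *Let $1<\kappa<2$ and $\delta>1/(1+p)$. On all horizons $T\gg V$, the system settles*

*(a) at the starved point, if $\lambda<\lambda_-$;*

*(b) at the powered point, if $\lambda_+<\lambda<\mu_1(1,2)$ and (P) holds.*

*Proof:* See Appendix F. ∎

### C. Discussion on Further Extension

In the setting of Theorem 2, one initial charge removes the false steady state. If $R(0)\ge CV$ for a large enough constant $C$, then Lemmas 4 and 6 below show that the system settles at the powered point on all horizons $T\gg V$.

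The lifetime bound in Theorem 2(a) also holds for a finite battery, because at most one unit is held before the escape.

We have not found the exact exponent for $\kappa\le3/2$. Nor have we classified the strong MPR parameters outside Theorems 2 and 4.

## V. Numerical Results

We use the two channels of [1] with $\delta=0.6$. All numbers are evaluations of the formulas above.

**Weak MPR.** For $(a,b,p,r)=(0.924,0.515,0.882,0.3)$, Theorem 1 gives a discontinuity at $\lambda=0.3696$. The limiting AoI falls there from $1.890$ to $1.534$, on every horizon $T\gg V$.

**Strong MPR.** For $(a,b,p,r)=(0.95,0.63,0.924,0.41)$, we have $\alpha=0.816$, $\beta=1.281$ and $\kappa=1.570$. The relevant patterns are as follows.

| System | Pattern | $\mu_h$ | $e_h$ | $\Delta_h$ |
|---|---|---|---|---|
| Starved | $(0,0)$ | 0.3800 | 0.6 | 1.804 |
| Starved | $(0,1)$ | 0.5402 | 0.6 | 2.039 |
| Powered | $(0,1)$ | 0.3845 | 1 | 1.422 |
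| Powered | $(1,1)$ | 0.4562 | 0.5198 | 1.563 |
| Powered | $(1,2)$ | 0.5988 | 0.6210 | 1.883 |

Here $\lambda_-=0.444$ and $\lambda_+=0.540$, and (P) holds for $\lambda_-<\lambda<0.569$. Theorem 2, with its exact exponent, therefore covers all generic $\lambda\in(\lambda_-,\lambda_+)$, and Theorem 4 covers both sides of this interval.

In the steady state, the limiting AoI falls at $\lambda_-$, from $1.90$ to $1.54$. On polynomial horizons $T\gg V$ it is continuous there and falls at $\lambda_+$ instead, from $2.04$ to $1.75$. At $\lambda=0.5$, the false steady state has AoI $1.98$ and backlog $0.816V$. The true one has AoI $1.66$ and backlog $1.632V$.

The weight used in [1] is already large enough for the trap to outlast the run.

**Proposition 1.** *Take this strong MPR channel with $\delta=0.6$, $\lambda=0.5$ and $V=200$. With probability at least $0.995$, $B(t)\le1$ for all $t\le10^6$. Nevertheless, $B(t)\to\infty$ almost surely.*

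*Proof:* See Appendix G. ∎

The convergence check in [1] was made at $\lambda=0.75$, outside $(\lambda_-,\lambda_+)$. The queue stability proved there is not affected.

## VI. Conclusions

The convergence time of the DPP age scheduler depends on the MPR regime. For generic parameters it is linear in $V$ under weak MPR. Under strong MPR it is exponential whenever a starved and a powered sensor are both self-sustaining, and we found the exponent for $\kappa>3/2$. In that region, a running average that has leveled off is no evidence of a steady state.

## Appendix

The positive constants $C,c,\theta$ do not depend on $V$ or $t$, and may change from line to line. Except in Appendix G, $V$ is large.

### A. Proof of Lemma 1

We have $\mu_\delta(0,m)=a(1-\delta)+\delta bJ/(J+G)$, which increases with $m$. Also $\mu_1(k,k)=akp/(1+kp)$, which settles weak MPR.

Now let $h=1$ and let MPR be strong. Put $\rho=r/p$ and $\nu=1-b/a$. Then

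$$\nu<\rho,\qquad \kappa-1=\frac{\rho-\nu}{\nu(1-\rho)},\qquad 1-\frac{\mu_1}a=\frac{\nu J+G}L .$$

We show that the last ratio decreases at each step. Let $J,G,L$ refer to $(k,m)$, and put $d=(1-r)^{m-k}$.

The step $(k,m)\to(k,m+1)$ changes the numerator by $d(\nu-\rho)<0$ and the denominator by $d(1-\rho)>0$. So the ratio decreases. This also gives $\mu_1(K,m)\ge\mu_1(K,K)>\lambda$.

The step $(k-1,m)\to(k,m)$ occurs with $m=\lfloor k\kappa\rfloor$. It adds $d(\rho-\nu)$ to the numerator and $1-d+d\rho$ to the denominator. We therefore need

$$d(\rho-\nu)L<(1-d+d\rho)(\nu J+G).$$

Since $(1-d)G=d\rho J$, we have the identity

$$(1-d+d\rho)(\nu J+G)-d(\rho-\nu)(J+G)=\nu(J+G).$$

The requirement thus becomes $dk(\rho-\nu)<\nu(J+G)$. It holds because

$$k(\rho-\nu)<k(\kappa-1)\nu<(m-k+1)\nu\qquad\text{and}\qquad J+G\ge(m-k+1)d. \qquad ∎$$

For later use, note that $e_1=(J+G)/(k+J+G)$ strictly increases in the first kind of step if $k\ge1$, and strictly decreases in the second kind.

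### B. Auxiliary Lemmas

We use two drift bounds of the type in [14]. Let $Z_i$ be an adapted process with bounded increments, and let $\sigma\le\infty$ be a stopping time.

**(D1)** Suppose $Z_0\le z_0$, and the conditional drift is at most $-c$ whenever $i<\sigma$ and $Z_i>z_0$. Then $\mathbb P[Z_i\ge z_0+y,\ i\le\sigma]\le Ce^{-\theta y}$ for all $i$ and $y\ge0$.

**(D2)** Suppose the conditional drift is at least $c$ whenever $i<\sigma$. Then $\mathbb P[Z_i\le Z_0+ci/2-y\text{ for some }i\le\sigma]\le e^{-\theta y}$.

Here $C$ and $\theta$ depend only on $c$ and the bound on the increments. Indeed, a bounded variable $X$ with mean at most $-c$ has $\mathbb Ee^{\theta X}\le e^{-\theta c/2}$ for small $\theta$. Iterating gives (D1), and the supermartingale maximal inequality gives (D2).

**Lemma 2.** *Let $w,w'$ be equal or adjacent patterns of $\mathcal W_h$. Let $f(t)$ be a linear combination of $1,s(t),u(t),A(t)$, with stationary means $\bar f(w)\le\bar f(w')$. There is a function $g$ such that*

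$$\mathbb E_t\big[f(t)+g(A(t+1))-g(A(t))\big]\ge\bar f(w) \tag{8}$$

*in every slot that is operated as in reference system $h$ with pattern $w$ or $w'$. Equality holds if $\bar f(w)=\bar f(w')$. Moreover $|g(n)|\le Cn$, and $|g|\le C$ if $f$ does not involve $A(t)$. These bounds are uniform over bounded sets of coefficients.*

*Proof:* Let $g(n)$ be the expected sum of $f-\bar f(w)$ under $w$, from age $n$ through the next delivery. The bounds on $g$ hold because the delivery time has a geometric tail. The renewal-reward theorem gives $g(1)=0$, and then (8) is an equality under $w$.

Under $w'$, the two sides of (8) can differ only at the one age where the patterns differ. That age has positive stationary probability. The stationary mean of the difference is $\bar f(w')-\bar f(w)$, which determines its sign. ∎

For large backlogs we need a bound that holds for any battery level. If $Q(t)>K\beta V$, then

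$$\mathbb E_t\big[s(t)+g(A(t+1))-g(A(t))\big]\ge\mu'>\lambda,\qquad g(n)=-\frac{\mu'}{Kp}\min\{n-1,K\}. \tag{9}$$

At ages up to $K$, node $S_1$ is alone and the left side equals $a-\mu'/(Kp)=\mu'$. At larger ages, the three decisions give $a$, $b+r\mu'/p$ and $\mu'$. Sharing occurs only under strong MPR, where $b>a(1-r/p)>\mu'(1-r/p)$. This proves (9).

A *block* is a run of $N$ consecutive slots, where $N$ is a large constant. The *block drift* of $Z$ is $\mathbb E_t[Z(t+N)-Z(t)]$. Since $Q$ moves by at most one per slot, a block can meet at most two adjacent cells, and these are known at its start. When $g$ is bounded, summing (8) or (9) over a block costs only a constant independent of $N$.

**Lemma 3.** *For any $R(0)$, and uniformly in $t$,*

$$\mathbb P[Q(t)>(K\beta+1)V+y]\le Ce^{-\theta y},\qquad \mathbb E A(t)^2\le C .$$

*Proof:* By (9), the block drift of $Q$ is at most $-1$ above $K\beta V+N$. So (D1) gives the first bound.

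Suppose $A(t)\ge2n$ with $n\ge2$. Then the preceding $n$ slots had age at least $n$ and no delivery. Any such slot with $Q\le\beta Vn$ has conditional delivery probability at least $\delta r$. Hence

$$\mathbb P[A(t)\ge2n]\le(1-\delta r)^n+\mathbb P[Q(t)>(\beta V-1)n]\le Ce^{-cn}. \qquad ∎$$

Call a slot *$1$-regular* if $R(t)>0$, and *$\delta$-regular* if $R(t)=0$ and $Q(t)\le\beta V$.

**Lemma 4.** *Let $h=1$, or let $h=\delta$ and assume (S). Let $T\gg V$ and let $R(0)$ be arbitrary. If the expected number of slots before $T$ that are not $h$-regular is $o(T)$, then the system settles at $(x_h,A_h)$. For $h=\delta$ and $R(0)=0$, it suffices that $\sup_t\mathbb P[Q(t)>\beta V]\to0$.*

*Proof:* Put $Y=Q-x_hV$, and let $\iota_t\le N$ count the irregular slots in the block starting at $t$. If $|Y(t)|>N$, the block stays on one side of $x_hV$. Lemma 1, (8) with $f=\pm s$, and (9) then give

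$$\operatorname{sign}(Y(t))\,\mathbb E_t[Y(t+N)-Y(t)]\le-1+C\,\mathbb E_t\iota_t .$$

The reflection at $Q=0$ acts here only when $Y<0$, and it then helps. Consequently

$$\mathbb E[Y(t+N)^2-Y(t)^2]\le-2\,\mathbb E|Y(t)|+C+C\,\mathbb E[|Y(t)|\iota_t].$$

Sum over $t<T-N$, and use $\mathbb EY(t)^2\le CV^2$ and the Cauchy–Schwarz inequality. This gives

$$\sum_{t<T}\mathbb E|Y(t)|\le CV^2+CT+o(VT)=o(VT),$$

which handles the first term of (4).

Suppose $x_h>0$. Choose $\gamma$ so that $f=A-A_h-\gamma(s-\lambda)$ has mean zero under both $w^-$ and $w^+$. This is possible by the definition of $A_h$. By the first part, all but $o(T)$ slots, in expectation, are regular, have $Q>0$, and use $w^-$ or $w^+$. In these slots both

$$f(t)+g(A(t+1))-g(A(t))\qquad\text{and}\qquad Q(t+1)-Q(t)+s(t)-\lambda$$

have conditional mean zero.

By Lemma 3, these terms have bounded second moments. The martingale sums are therefore $O(\sqrt T)$ in $L^2$, and the remaining slots contribute $o(T)$ in $L^1$ by Cauchy–Schwarz. After telescoping,

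$$\mathbb E\Big|\sum_{t<T}(A(t)-A_h)\Big|\le|\gamma|\,\mathbb E|Q(T)-Q(0)|+o(T)=o(T).$$

If $x_h=0$, the same argument applies with $\gamma=0$ and the single pattern $(0,0)$.

For the last claim, note that the drift of $R$ is always at most $1$. When $Q\le\beta V$, it equals $-(1-\delta)\mathbf 1\{R>0\}$. Since $R(T)\ge R(0)=0$,

$$(1-\delta)\sum_{t<T}\mathbb P[R(t)>0,\ Q(t)\le\beta V]\le\sum_{t<T}\mathbb P[Q(t)>\beta V]. \qquad ∎$$

### C. Proof of Theorem 1

Put $W=Q+aR$ and $\omega=\lambda-a(1-\delta)$. On any channel, (1) and (3) give

$$\mathbb E_t[W(t+1)-W(t)]=\omega-b\,\mathbb P_t[\text{slot }t\text{ is shared}]\qquad\text{if }W(t)>0. \tag{10}$$

At $W=0$ the drift is at least $\omega$. Under weak MPR no slot is shared.

If $\omega<0$, then (D1) gives $\mathbb P[Q(t)>\beta V]\le Ce^{-cV}$ for all $t$. Lemma 4 applies with $h=\delta$.

If $\omega>0$, then (D2) gives $\mathbb P[W(t)\le\omega t/4]\le e^{-ct}$. Hence

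$$\mathbb P[R(t)=0]\le e^{-ct}+\mathbb P[Q(t)>\omega t/4].$$

By Lemma 3, the sum of these probabilities over all $t$ is $O(V)$. Lemma 4 applies with $h=1$. ∎

### D. Proof of Theorem 2

We first estimate the time needed to cross $\beta V$, and then the reserve needed to stay powered forever.

Let $\tau$ be the first time with $Q>\beta V$. From a state with $R=0$, the reserve stays zero through time $\tau$, and the system agrees with the starved one until then. We use two elementary events.

**(F1)** In any slot, $Q$ increases with probability at least $\lambda(1-a)$.

**(F2)** Suppose $Q(t)>\beta V$. With probability at least $\delta r\min\{\lambda,1-\lambda\}$, we have $\xi(t)=1$ and $\zeta(t)=s(t)$, and any update sent is delivered. After $2n$ such slots in a row, $Q$ is unchanged and $R$ has grown by at least $n$, because each delivery is followed by a deferred slot.

**Lemma 5.** *Assume $a(1-\delta)<\lambda<\lambda_+$. From the initial state,*

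$$\mathbb P[\tau\le T]\le CTV^{2M}e^{-IV}.$$

*From any state with $R=0$, we have $\mathbb P[\tau\le CV^2]\ge ce^{-IV}$.*

*Proof:* Fix $m\in\{j,\dots,M\}$. At an exclusive age of the starved system, let $F(\theta)=\mathbb E[e^{\theta(\zeta-s)};\text{ no delivery}]$. This function is convex, satisfies $F(0)<1$, and tends to infinity with $\theta$. Summing a geometric series shows that $\mathbb Ee^{\theta D_m}$ is finite while $F(\theta)<1$, and tends to infinity as $F(\theta)\uparrow1$. Since $\mathbb ED_m=L(\lambda-\mu_\delta(0,m))<0$, convexity gives a unique positive root $\theta_m$.

Let $\psi_m(n)$ be the expectation of $\exp(\theta_m\sum(\zeta-s))$, where the sum runs from age $n$ through the next delivery. Then $\psi_m(1)=1$, and $\psi_m$ is positive, finite, and constant for $n>m$. Hence $e^{\theta_mQ(t)}\psi_m(A(t))$ is a martingale while the pattern is $(0,m)$.

Put $q_m=\lfloor m\alpha V\rfloor+1$ for $m\le M$, and $q_{M+1}=\lfloor\beta V\rfloor+1$. The pattern $(0,m)$ is used on $[q_m,q_{m+1})$. Put $\pi_m=e^{-\theta_m(q_{m+1}-q_m)}$, so that $\prod_{m=j}^M\pi_m=\Theta(e^{-IV})$. Optional stopping gives two bounds, for any initial age, on the probability of leaving this interval at the top.

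- From $q_m$, the probability is at most $C\pi_m$.
- From any point of the interval, it is at least $c\pi_m$. Indeed, fix $\ell$ with $e^{\theta_m\ell}\min\psi_m\ge2\max\psi_m$. From $q_m+\ell$ or above, optional stopping gives probability at least $\pi_m$, and (F1) supplies the first $\ell$ steps.

Next, the probability that $Q$ stays in $[q_j,q_{M+1})$ for $V^2$ slots is at most $e^{-cV^2}$. To see this, continue the boundary patterns beyond the interval, without reflection. The resulting process has negative block drift everywhere, so (D2) applies to $-Q$. The same bound holds for $[0,q_j)$, where the drift is positive. Crossing the intervals one after another now proves the lower bound.

For the upper bound, suppose $\tau\le T$. Let $t_m$ be the last time before $\tau$ at which $Q$ enters $q_m$ from below. From $t_m$, the backlog leaves $[q_m,q_{m+1})$ at the top, and for $m<M$ it does so by time $t_{m+1}$. For fixed values of $t_j,\dots,t_M$, the Markov property bounds the probability of these successive crossings by $C\prod\pi_m$.

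The case $\tau-t_j>V^2$ has probability at most $Te^{-cV^2}$. Otherwise there are at most $CTV^{2M}$ choices of the times. ∎

From now on, $w^\pm$ are the patterns of the powered point. Under (P), $w^+$ has $k\ge1$. So $e_1(w^-)\ne e_1(w^+)$, by the note ending Appendix A. Let $\mathcal C$ be the cell of the pattern with the smaller $e_1$.

**Lemma 6.** *Assume strong MPR and (P). There is a constant $\Gamma$ such that, from any state,*

$$\mathbb P[R(t)=0\text{ for some }t\ge0]\le C\exp\big(-\theta\,[R(0)-\Gamma\operatorname{dist}(Q(0),V\mathcal C)]\big).$$

*Proof:* Under a powered pattern $w$, the mean of $\xi-u-\gamma(\zeta-s)$ is

$$F_w(\gamma)=\delta-e_1(w)+\gamma(\mu_1(w)-\lambda).$$

Put

$$c_0=\delta-e^*>0,\qquad \gamma^*=\frac{e_1(w^+)-e_1(w^-)}{\mu_1(w^+)-\mu_1(w^-)}.$$

Then $F_{w^+}(\gamma)\ge c_0$ for $\gamma\ge\gamma^*$, and $F_{w^-}(\gamma)\ge c_0$ for $\gamma\le\gamma^*$. By Lemma 1, we can choose $\Gamma>|\gamma^*|$ such that

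- $F_w(-\Gamma)\ge c_0$ for all $w\in\mathcal W_1$ before $w^-$;
- $F_w(\Gamma)\ge c_0$ for all $w\in\mathcal W_1$ after $w^+$;
- $\delta-1+\Gamma(\mu'-\lambda)\ge c_0$.

Let $x^-<x_1<x^+$ be the endpoints of the cells of $w^-$ and $w^+$. Choose a convex function $\Psi\ge0$ with a $N^{-2}$-Lipschitz derivative such that

- $\Psi'=-\Gamma$ up to $x^-V+N$, and $\Psi'=\Gamma$ from $x^+V-N$ on;
- $\Psi'=\gamma^*$ within distance $N$ of $x_1V$;
- $\Psi=0$ on $V\mathcal C$, except for end pieces of bounded length.

These conditions are compatible with convexity, because $\gamma^*<0$ when $\mathcal C$ lies to the right of $x_1$ and $\gamma^*>0$ when it lies to the left. They imply $\Psi(q)\le\Gamma\operatorname{dist}(q,V\mathcal C)+C$.

Let $Z=R-\Psi(Q)$, and suppose $Z(t)>N$. Then $R>0$ throughout the next block. Put $\gamma=\Psi'(Q(t))$. By construction, either every pattern that the block can meet lies in $\mathcal W_1$ and has $F_w(\gamma)\ge c_0$, or the block stays above $K\beta V$ and $\gamma=\Gamma$. The reflection at zero acts only when $\gamma=-\Gamma$, and it then helps. By (8) or (9), and Taylor's formula,

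$$\mathbb E_t[Z(t+N)-Z(t)]\ge c_0N-C-\tfrac12 .$$

The constant $C$ here does not depend on $N$, so the drift is at least $1$ for large $N$. Apply (D2) at block times, stopped when $Z\le N$. ∎

*Proof of (a).* By Lemma 5, $\mathbb P[\tau\le e^{(I-\varepsilon)V}]\to0$. All slots before $\tau$ are $\delta$-regular, so Lemma 4 applies.

*Proof of (b).* Start from any state with $Q\le(K\beta+2)V$. A *trial* succeeds if it consists of $\lceil\beta V\rceil+1$ slots of type (F1) followed by $2\lceil C_1V\rceil$ slots of type (F2). This has probability at least $e^{-C_2V}$. A success leaves $Q\le(K\beta+\beta+3)V$ and $R\ge C_1V$. Fix $C_1$ so large that, by Lemma 6, the reserve then stays positive forever with probability $1-o(1)$.

Consider $\lceil e^{2C_2V}\rceil$ consecutive periods, each as long as a trial. By Lemma 3 and Markov's inequality, at least half of them start with $Q\le(K\beta+2)V$, with probability $1-o(1)$. So some trial succeeds with probability $1-o(1)$. This proves the first assertion with $I'=2C_2$. Applying it with $\varepsilon/2$ and using Lemma 4 proves the second.

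*Proof of (c).* We first show that $\mathcal C=(\beta,(M+1)\alpha]$.

For a pattern, let $\phi=J/(J+G)$ be the fraction of the sensor's transmissions that are shared. By (5), $\phi$ is a decreasing function of $(1-hr)^{m-k}$, and this function is the same for both values of $h$. By (6), $a-\mu_h=e_h(a-b\phi)$. Let $\phi_0$ belong to the starved pattern $(0,M)$. Conditions (S) and (P) give

$$a-\lambda>\delta(a-b\phi_0)>e^*(a-b\phi_0).$$

Hence one of $w^\pm$, say $(k,m)$, has $\phi<\phi_0$. Then $(1-r)^{m-k}>(1-\delta r)^M$, so $m-k<M$.

If $k=0$, then $m<M$ and both $w^\pm$ have $k=0$, contrary to (P). If $k\ge2$, then $m-k\ge\lfloor2(\kappa-1)\rfloor\ge M$, because $\kappa>3/2$. Therefore $(k,m)=(1,M)$. Its neighbors $(0,M)$ and $(1,M+1)$ both have larger $e_1$, which identifies $\mathcal C$.

Now fix $n$, and let $\sigma_n$ be the first time with $R\ge n$. From any state with $R<n$, a run of $n$ slots without energy arrivals leads to $R=0$ or to $Q>\beta V$ along the way. Lemma 5 and (F2) then show that $\sigma_n$ occurs within $C_nV^2$ slots with probability at least $c_ne^{-IV}$. Thus

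$$\mathbb E\sigma_n\le C_nV^2e^{IV}. \tag{11}$$

Let $U$ count the slots before $\sigma_n$ with $Q>\beta V$. By (F2), each such slot is followed by $\sigma_n$ within $2n$ slots with probability at least $c_n$. So $\mathbb EU\le C_n$. The reserve grows only above $\beta V$, and therefore

$$\beta V-1<Q(\sigma_n)\le\beta V+U+1.$$

It follows that $\operatorname{dist}(Q(\sigma_n),V\mathcal C)\le1$ with probability $1-o(1)$. Lemma 6 gives

$$\mathbb P[R(t)=0\text{ for some }t\ge\sigma_n]\le Ce^{-\theta n}+o(1). \tag{12}$$

Combine (11), Markov's inequality and (12). Letting $V\to\infty$ and then $n\to\infty$ proves the first assertion of (b) with $I'=I$. The second follows as before. ∎

### E. Proof of Theorem 3

The cell endpoints are ordered as

$$\alpha<\beta<2\alpha<\dots<n\alpha<n\beta<(n+1)\alpha .$$

Put $\delta_0=1/(1+np)$. The cell to the right of $n\beta$ has pattern $(n,n)$, with $e_1=\delta_0$ and $\mu_1=a(1-\delta_0)$.

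Take $\delta$ slightly above $\delta_0$. Then take $\lambda\in(a(1-\delta),a(1-\delta_0))$ so close to the upper end that $w^+=(n,n)$ and $e^*<\delta$. Thus $K=n$, $x_1=n\beta$, and (P) holds.

As $\delta\downarrow\delta_0$, the quantity $\omega=\lambda-a(1-\delta)$ tends to zero, while $\lambda_+-a(1-\delta)$ stays bounded away from zero. So (S) holds, and

$$A_\delta\to n+\frac1p,\qquad A_1\to\Delta_1(n,n)=\frac1p+\frac{n(n+1)p}{2(1+np)}.$$

This proves (a). We may also require $\delta<1/(1+(n-1)p)$ and $\omega<b\delta^2r/(2n)$. All the conditions are strict, so they hold on a nonempty open set of generic pairs.

For (b), decrease $\eta$ so that $j\alpha$ is the only cell endpoint within distance $\eta$ of $j\alpha$. The patterns to its left and right are $(j-1,j-1)$ and $(j-1,j)$. Both have $e_1\ge1/(1+(j-1)p)>\delta$. By Lemma 2, $R$ has negative block drift in these cells whenever $R>N$.

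In the left cell no slot is shared, so $W=Q+aR$ has drift $\omega>0$ by (10).

In the right cell, any $2n$ consecutive slots contain a shared slot with probability at least $\delta^2r$. Indeed, an age of at least $j$ occurs within $j$ slots. With probability at least $\delta r$, that slot has a delivery. The age equals $j$ exactly $j$ slots later, and that slot is shared with probability at least $\delta$. By (10), $W$ has negative block drift in the right cell, if $N$ is a multiple of $2n$.

Stop at the first block time with $R>\eta V/4$ or $|W-j\alpha V|>\eta V/2$. Until then, $|Q/V-j\alpha|<\eta$. Also, if $|W-j\alpha V|>\eta V/3$ at a block time before the stop, then $Q$ stays on the same side of $j\alpha V$ as $W$ during that block. Hence (D1) applies to $R$ with $z_0=N$, and to $|W-j\alpha V|$ with $z_0=\eta V/3$.

The probability of stopping at any given block time is therefore at most $Ce^{-2cV}$ for some $c>0$. A union bound over $e^{cV}$ slots completes the proof. ∎

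### F. Proof of Theorem 4

*(a)* Put

$$\gamma=\frac{1-e_1(1,1)}{\mu_1(1,1)-\mu_1(0,1)}>0 .$$

The variable $f=u+\gamma s$ has the same mean under the powered patterns $(0,1)$ and $(1,1)$, namely

$$\bar f=\delta+\gamma\lambda_-=1+\gamma\mu_1(0,1)>1.$$

The function of Lemma 2 is $g(1)=0$ and $g(n)=g_0=(1-\bar f)/p<0$ for $n\ge2$.

Given the decision, the mean of $f(t)+g(A(t+1))-g(A(t))$ equals $\bar f$ for an exclusive slot at age at least $2$, and for either other decision at age $1$. For those other decisions at age at least $2$, it equals $\bar f-g_0>\bar f$. When $Q>\alpha V$, no exclusive slot occurs at age $1$. Thus, for any battery level,

$$\text{the block drift of }R+\gamma Q\text{ is at most }-\gamma(\lambda_--\lambda)N+C\quad\text{if }Q>\alpha V+N.$$

Also, the block drift of $R$ is $-(1-\delta)N$ if $R>N$ and $Q\le\beta V-N$. Choose $N$ so that both drifts are at most $-1$.

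Let $\Psi$ vanish up to $\alpha V+N$. From there, let $\Psi'$ rise with slope $N^{-2}$ until it reaches $\gamma$, and then remain constant. Put $Z=R+\Psi(Q)$. If $Z$ exceeds a suitable constant, then either $\Psi'(Q)=\gamma$, or $R>N$ and $Q\le\beta V-N$.

Up to an error of $1/2$, the block drift of $Z$ is the convex combination of the two drifts above, with weights $\Psi'(Q)/\gamma$ and $1-\Psi'(Q)/\gamma$. Each has positive weight only where its bound is valid. Hence (D1) applies to $Z$, and $\mathbb P[Q(t)>\beta V]\le Ce^{-cV}$ for all $t$. Lemma 4 finishes the proof.

*(b)* Here $\mu_1(0,1)<\lambda<\mu_1(1,2)$. So $(1,1)$ is one of $w^\pm$, and $\mathcal C=(\beta,2\alpha]$.

Every starved pattern has $\mu_\delta<\lambda$. By (D2), $\mathbb P[\tau\le CV]\ge1/2$ from any state with $R=0$. With this bound in place of Lemma 5, the argument for (11) gives $\mathbb E\sigma_n\le C_nV$, and (12) is unchanged.

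The expected fraction of slots before $T$ with $R=0$ is thus at most $C_nV/T+Ce^{-\theta n}+o(1)$. Let $V\to\infty$ and then $n\to\infty$, and apply Lemma 4. ∎

### G. Proof of Proposition 1

When energy is available, age $1$ is shared for $164\le Q\le256$ and deferred for $Q\ge257$. All larger ages are exclusive for $Q\le326$.

Two expectations over shared slots appear below. Each increases with the probability that both nodes succeed, so we bound them by taking this probability to be $0.41$.

*The first $10^6$ slots.* Put $\psi(1)=1$ and $\psi(n)=1.0525$ for $n\ge2$. Suppose $R=0$ and $164\le Q\le256$. The mean of $1.2^{-s(t)}\psi(A(t+1))$ is at most $0.88586$ when $S_1$ is alone, $0.92406$ in a shared slot, and $1.00399$ in an exclusive slot. Moreover,

$$1.1\,(0.4\cdot0.88586+0.6\cdot0.92406)<1,\qquad 1.1\,(0.4\cdot0.88586+0.6\cdot1.00399)<1.0525 .$$

So $1.2^{Q}\psi(A)$ is a supermartingale on this interval. Starting from $164$, the probability of reaching $257$ before $163$ is at most

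$$\frac{1.0525-1/1.2}{1.2^{93}-1/1.2}<10^{-8}.$$

There are at most $5\cdot10^5$ steps from $163$ to $164$ in $10^6$ slots. Hence $\mathbb P[\tau\le10^6]\le0.005$.

*Recurrence.* As in [1], the maximizing property of DPP bounds the drift of $Q^2/2+VA$ by

$$1+V+\lambda Q-(1-\delta)aQ-\delta\max\{aQ,VpA\}.$$

This holds in both the real and the powered system. The bound is at most $-1$ outside a finite set of pairs $(Q,A)$, so that set is visited infinitely often. In the powered system, the state $(163,1)$ is reachable from every state. Foster's criterion therefore gives a unique stationary law, which has finite mean backlog and to which the time averages converge.

*Energy use of the powered system.* Put $\Phi=0.81^{Q-326}\,0.9^{\mathbf 1\{A\ge2\}}$. For $Q\le326$, the ratio $\mathbb E_t\Phi(t+1)/\Phi(t)$ is at most $0.905$ times

- $1.1027$ at ages of at least $2$;
- $1.1006$, $1.0837$ or $1$ at age $1$, for a deferred, shared or exclusive slot respectively.

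For $Q\ge327$, we have $\Phi(t+1)\le1$. Thus $\mathbb E_t\Phi(t+1)\le0.998\,\Phi(t)+1$, and the stationary mean of $\Phi$ is at most $500$. In stationarity,

$$\epsilon:=\mathbb P[A=1,\ Q\le256]\le500\cdot0.81^{70}<10^{-3}.$$

Let $v_0$ and $v_1$ be the stationary fractions of deferred and shared slots. Balancing the data packets and the deliveries gives

$$av_0+bv_1=\lambda,\qquad rv_1+p(1-v_0-v_1)=\mathbb P[A=1]\le v_0+\epsilon .$$

Therefore

$$v_0\ge\frac{p-\alpha\lambda-\epsilon}{1+p-\alpha a}>0.44 .$$

The powered sensor uses energy at a rate below $0.56<\delta$. So $\sum_{t<T}(\xi(t)-u(t))\to\infty$ almost surely in the powered system, from every initial state.

*Escape.* It follows that, for each pair $(Q,A)$, a large enough reserve stays positive and tends to infinity with probability at least $1/2$. By (F1) and (F2), such a reserve can be built up from the finite set above with probability bounded away from zero, whatever the current reserve. Hence $\mathbb P_t[R\to\infty]$ exceeds a positive constant infinitely often. Lévy's zero–one law gives $R(t)\to\infty$ almost surely. ∎
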